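# Temporal Equilibrium Analysis with Unknown Goals: Solvability of Concurrent Game Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational verification analyses a multi-agent system through the pure Nash equilibria of a concurrent game in which each player wants to satisfy a temporal goal. Such a game may have no equilibrium, and the goals are often unknown when the system is designed. We ask which finite concurrent game structures are *solvable*, that is, have an equilibrium whatever win/lose goals the players are given.

When goals may refer to states, we characterise solvability by a finite game and show that it is the same for LTL goals, Borel goals, and goals of polynomial horizon. It is PSPACE-complete, and coNP-complete for each fixed number $n\ge3$ of players, although equilibrium existence for one given profile of LTL goals is 2EXPTIME-complete.

We then fix a labelling and give each player a vocabulary of propositions that its goal may mention. Solvability for $\omega$-regular goals is decidable exactly when the vocabularies are linearly ordered by inclusion. With two players, the same dichotomy holds for LTL goals. With three players and a common vocabulary, an arena can be solvable for LTL goals and unsolvable for $\omega$-regular ones. Decidability for LTL goals with three or more players and linearly ordered vocabularies is left open.

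## 1. Introduction

A multi-agent system is often built before anyone knows what its agents will be used for. The designer fixes the actions and their effects, and users supply the goals later. Rational verification studies the system once the goals are in place: it treats the system as a concurrent game and checks the runs that Nash equilibria produce.

Gutierrez, Najib, Perelli and Wooldridge [1] base this analysis on NON-EMPTINESS, the 2EXPTIME-complete problem of whether a game with Linear Temporal Logic (LTL) goals has an equilibrium at all. They solve it by replacing the goals with parity automata. When the answer is negative the analysis says nothing, because every property holds vacuously in all equilibria.

***Solvability.*** A designer would like to rule this out in advance. We therefore ask: *which concurrent game structures have a Nash equilibrium for every choice of LTL goals?* We call them solvable. Turn-based structures are solvable and matching pennies is not, but a solvable structure may contain a reachable copy of matching pennies. Running the algorithm of [1] on all tuples of formulae only semi-decides unsolvability.

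We also study a finer question. In the examples of [1], a robot's goal mentions only its own coordinates, and a server's goal only its own mode. So we let the designer fix a labelling and, for each player, a *vocabulary* of propositions that its goal may use.

***Our Approach.*** When goals may refer to states, we replace the quantifier over goals by a game in which an adversary reveals the goals one step at a time. The only record needed is the set of players who have already been promised a win. This set never shrinks, so the game is short. With vocabularies, the search for goals without an equilibrium becomes a distributed synthesis problem in which the goals play the part of processes. The results for $n$ players are as follows.

| Goals may mention | LTL goals | $\omega$-regular or Borel goals |
|---|---|---|
| states | PSPACE-complete | PSPACE-complete |
| one common vocabulary | EXPTIME-complete for $n=2$ | EXPTIME-complete for fixed $n\ge2$ |
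| nested vocabularies | decidable for $n=2$ | decidable |
| vocabularies that are not nested | undecidable | undecidable |

We do not settle the two middle LTL entries for $n\ge3$. We prove that they concern a different property from their $\omega$-regular counterparts. So although parity automata can replace any given LTL goals, they cannot replace the quantifier over all LTL goals.

***Context.*** As in [1], structures are finite and deterministic, strategies are pure, players observe all past actions, and each player either wins or loses. A vocabulary restricts what a player may want. It does not restrict what the player sees.

***Structure of the paper.***

- Section 2 gives the definitions and the punishment lemma.
- Sections 3 and 4 characterise and decide solvability when goals may refer to states.
- Sections 5 and 6 establish the dichotomy for vocabularies.
- Section 7 separates LTL goals from parity automata.
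- Section 8 discusses related work and the remaining case.

## 2. Preliminaries

**Games.** A *concurrent game structure* (CGS) is a tuple $\mathcal M=(N,(\mathrm{Ac}_j)_{j\in N},\mathrm{St},s_0,\mathsf{tr})$, with players $N=\{1,\dots,n\}$ and finite sets of actions and states. At state $s$, player $j$ has a non-empty set $\mathrm{Ac}_j(s)$ of available actions. A *direction* at $s$ is a tuple $\vec a$ of available actions, and $\mathsf{tr}(s,\vec a)$ is the next state. As an input, $\mathsf{tr}$ is a table with one entry for each state and each direction at that state.

Write $\mathrm{Succ}(s)$ for the set of successors of $s$, and
$$\mathrm{Dev}_j(s,\vec a)=\{\mathsf{tr}(s,(\vec a_{-j},b)) : b\in \mathrm{Ac}_j(s)\}.$$
This set contains $\mathsf{tr}(s,\vec a)$. A state $s$ is *owned* by $j$ if $\mathsf{tr}(s,\vec a)$ depends only on $a_j$. It is a *sink* if $\mathrm{Succ}(s)=\{s\}$.

A *run* is an infinite sequence of directions played from $s_0$. It generates a *path* of states, whose finite prefixes are *histories*. A *strategy* maps the directions played so far to an available action.

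**Goals.** An *arena* is a CGS with a labelling $\lambda:\mathrm{St}\to2^{\mathrm{AP}}$ and vocabularies $\mathrm{AP}_j\subseteq \mathrm{AP}$. The vocabularies are *nested* if they are linearly ordered by inclusion. Put $\Sigma_j=2^{\mathrm{AP}_j}$ and $\lambda_j(s)=\lambda(s)\cap \mathrm{AP}_j$.

A *goal* for $j$ is a set $\gamma_j\subseteq\Sigma_j^\omega$. Player $j$ *wins* a run with path $\pi$ if the *$j$-trace* $\lambda_j(\pi)$ lies in $\gamma_j$, and is a *loser* otherwise. We use four increasing classes of goals:

- *bounded* goals, which depend only on positions $0,\dots,d$ for some *horizon* $d$;
- *LTL* goals;
- *regular* goals, recognised by deterministic parity automata;
- *Borel* goals.

**Nash equilibrium.** A strategy profile is a *Nash equilibrium* if no loser can win by changing only its own strategy. An arena is *solvable* for a class of goals if every profile of goals from that class has an equilibrium.

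A CGS without a labelling is regarded as the arena in which every state has its own proposition and every vocabulary is full. Thus $\mathcal M$ is LTL-solvable exactly when every LTL game $(\mathcal M,\lambda,(\gamma_j)_j)$ in the sense of [1] has an equilibrium.

**Punishment.** A *$j$-tree* at a history $h$ is a tree $T$ of histories, rooted at $h$, with the following property. Whenever $g\in T$ ends in $s$ and $\vec a$ is a direction at $s$, we have $gt\in T$ for some $t\in\mathrm{Dev}_j(s,\vec a)$. Its set $[T]$ of infinite branches is non-empty and compact.

Given goals, $j$ is *free* at $h$ if $\lambda_j[T]\subseteq\gamma_j$ for some $j$-tree $T$ at $h$. Splitting and joining trees gives the following fact, for $g$ ending in $s$.

> **(F)** Player $j$ is free at $g$ if and only if, for every direction $\vec a$ at $s$, it is free at $gt$ for some $t\in\mathrm{Dev}_j(s,\vec a)$.

A run *tempts* $j$ if, at some history $g$ ending in $s$, it plays a direction $\vec a$ such that $j$ is free at $gt$ for some $t\in\mathrm{Dev}_j(s,\vec a)$. By (F), a player who is free at $s_0$ is tempted by every run. The next lemma is the characterisation of [1, Theorems 2 and 3], stated for Borel goals.

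**Lemma 1 (Punishment).** *Fix Borel goals.*

1. *If $j$ is not free at $h$, the other players have strategies from $h$ that make $j$ lose.*
2. *There is no Nash equilibrium if and only if every run tempts a loser.*

*Proof.* Consider the turn-based game from $h$ in which, at each step, the others choose $\vec a_{-j}$ and then $j$ chooses $a_j$. If $j$ has a winning strategy, the histories consistent with it form a $j$-tree. By König's lemma every branch comes from a consistent play, so $j$ is free. Otherwise the others have a winning strategy, since turn-based Borel games are determined [15]. They move first and observe all past directions, so they can use it in the concurrent game. This proves (1).

Suppose the run of a profile tempts a loser $j$. Then $j$ can deviate into a witnessing tree and stay in it, because the past directions determine the others' next actions. So the profile is not an equilibrium. Conversely, take a run that tempts no loser. Let everyone follow it and, if a single loser departs from it, punish that player using (1). This is an equilibrium. ∎

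Strategies in [1] are finite-state. For LTL or regular goals this does not affect the existence of an equilibrium. The runs that tempt no loser then form an $\omega$-regular set, which is non-empty only if it has an ultimately periodic member, and [1, Theorem 3] applies.

**Example.** Two players stand at a gate. If it stays shut, the play ends in a sink. If it opens, each chooses a bit, and the play ends in the sink *match* or the sink *mismatch*.

Suppose the gate opens only when both players push. Then the structure is solvable, because when neither pushes, no single player can change anything.

Suppose instead that player 1 alone controls the gate. Give player 1 the goal $\mathbf F\,\mathit{match}$ and player 2 the goal $\mathbf F\,\mathit{mismatch}$. Player 1 is free at the start, and every run it wins tempts player 2. There is no equilibrium.

## 3. Characterising Solvability

This section and the next concern the following problem.

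> SOLVABILITY
> *Given*: A CGS $\mathcal M$.
> *Question*: Does every LTL game on $\mathcal M$ have a Nash equilibrium?

A *pattern* at $s$ is a map $P:\mathrm{Succ}(s)\to2^N$, read as a one-round game in which $P(t)$ is the set of winners at $t$. For a direction $\vec a$ at $s$, put
$$P[\vec a]=\{j : j\in P(t)\text{ for some }t\in\mathrm{Dev}_j(s,\vec a)\}.$$
Always $P(\mathsf{tr}(s,\vec a))\subseteq P[\vec a]$. We call $\vec a$ *stable* if equality holds, that is, if $\vec a$ is an equilibrium of the one-round game.

**Definition 1 (Solvability game).** The game is played by Spoiler and Keeper on positions $(s,C)\in\mathrm{St}\times2^N$. In each round:

- Spoiler chooses a *legal* pattern $P$ at $s$, meaning that $C\subseteq P[\vec a]$ for every direction $\vec a$;
- Keeper chooses a stable direction $\vec a$, and play moves to $(\mathsf{tr}(s,\vec a),P[\vec a])$.

Spoiler wins if Keeper cannot move. Keeper wins every infinite play.

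Spoiler can always move, since the constant pattern $N$ is legal. The set $C$ never shrinks during a play.

**Theorem 1 (Solvability characterisation).** *For a CGS $\mathcal M$ with $n$ players, the following are equivalent.*

1. *Keeper wins the solvability game from $(s_0,\emptyset)$.*
2. *$\mathcal M$ is Borel-solvable.*
3. *$\mathcal M$ is LTL-solvable.*
4. *$\mathcal M$ is solvable for bounded goals of horizon $(n+1)|\mathrm{St}|$.*

*Proof.* The implications (2)⇒(3)⇒(4) are immediate.

(1)⇒(2). Fix Borel goals. We build a run together with a play in which Keeper follows a winning strategy. At a history $h$, with current position $(s,C)$, each $j\in C$ has been assigned a $j$-tree $T_j$ that contains $h$ and all of whose branches are won by $j$. Let Spoiler play
$$P(t)=\{j\in C: ht\in T_j\}\cup\{j\notin C: j\text{ is free at }ht\}.$$
This is legal by the definition of a $j$-tree. Keeper answers with a stable $\vec a$, leading to a state $t$, and we append $\vec a$ to the run.

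Since $C\subseteq P[\vec a]=P(t)$, the history $ht$ lies in every tree assigned so far. Each $j\in P(t)\setminus C$ is free at $ht$, and we assign it a witnessing tree there. Trees are never reassigned, so the invariant is kept.

If this step tempts $j$, then either $j\in C$ or $j\in P(t')$ for some $t'\in\mathrm{Dev}_j(s,\vec a)$. In both cases $j\in P[\vec a]$. So every tempted player is assigned a tree, and the final path is a branch of that tree. No loser is tempted, and Lemma 1 gives an equilibrium.

(4)⇒(1). We prove the following claim by induction on $d$. If Spoiler can win from $(s,C)$ within $d$ rounds, then there are goals of horizon $d$, on paths from $s$, for which every member of $C$ is free at $s$ and every run from $s$ tempts a loser.

Let $P$ be Spoiler's first pattern, and consider a successor $t$.

- If some stable direction leads to $t$, then Spoiler wins from $(t,P(t))$ within $d-1$ rounds. After $st$, use the goals given by induction.
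- Otherwise, let exactly the players in $P(t)$ win all paths beginning with $st$.

In either case, every member of $P(t)$ is free at $st$. By legality and (F), every member of $C$ is free at $s$.

Now take a run whose first direction $\vec a$ leads to $t$. In the first case, the rest of the run tempts a loser by induction. In the second, $\vec a$ is not stable, and any player in $P[\vec a]\setminus P(t)$ is a tempted loser. This proves the claim.

If (1) fails, Spoiler wins a finite reachability game, and can do so without repeating a position. At most $n+1$ sets $C$ occur in a play, so $(n+1)|\mathrm{St}|$ rounds suffice. By the claim and Lemma 1, (4) fails. ∎

Write $\mathrm{Sp}(s,C)$ if Spoiler wins from $(s,C)$. This remains true when $C$ is made smaller, since legal patterns remain legal. It is false at sinks, where every direction is stable.

**Lemma 2 (Owned states).** *If $j$ owns $s$, then every pattern at $s$ has a stable direction. Moreover, $\mathrm{Sp}(s,C)$ holds if and only if*

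- *$\mathrm{Sp}(t,C\cup\{j\})$ for some $t\in\mathrm{Succ}(s)$, or*
- *$j\notin C$ and $\mathrm{Sp}(t,C)$ for all $t\in\mathrm{Succ}(s)$.*

*Proof.* Here $\mathrm{Dev}_j(s,\vec a)=\mathrm{Succ}(s)$, and the other deviation sets are singletons. If $j$ belongs to some $P(t)$, the stable directions are those leading to such a $t$. Otherwise all directions are stable.

A legal pattern has $C\setminus\{j\}\subseteq P(t)$ for every $t$, and it can omit $j$ everywhere only if $j\notin C$. This gives necessity. For sufficiency in the first case, use the pattern equal to $C\cup\{j\}$ at $t$ and to $C\setminus\{j\}$ elsewhere. In the second, use the constant pattern $C$. ∎

The tool of [1] takes its input in the Simple Reactive Modules Language (SRML). There $\mathrm{Succ}(s)$ is a product $\prod_jV_j(s)$, and module $j$ selects from $V_j(s)$ the next values of its own variables.

**Corollary 1.** *The CGS of an SRML system is solvable if and only if, at every reachable state, at most one $V_j(s)$ has more than one element.*

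*Proof.* If the condition holds, all reachable states are owned, so Keeper can always move.

Otherwise, take a shortest path to a state $s$ where two modules $i,k$ both have a choice. Split each of $V_i(s)$ and $V_k(s)$ into two non-empty parts numbered 0 and 1. Let $P(t)=N\setminus\{k\}$ if the two numbers at $t$ agree, and $P(t)=N\setminus\{i\}$ otherwise. Then $P[\vec a]=N$ for all $\vec a$, so $\mathrm{Sp}(s,N)$. The earlier states on the path are owned, and Lemma 2 carries this back to $s_0$. ∎

## 4. Deciding Solvability

Our lower bounds use a variant of the canonical mechanism of Nash implementation [16, 22]. Fix three players $1,2,3$, three sinks $z_1,z_2,z_3$, and a list of *cases*. A case $(d;D_1,D_2,D_3)$ consists of a default state $d$ and three sets of states.

At a *selector* state, each of the three players either names a case or plays a pair $(t,r)$, where $t$ is a state mentioned in the list and $r\in\mathbb Z_3$. Any other players have a single action.

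- Suppose at least two players name the same case. The next state is $t$ if the remaining player $j$ plays $(t,r)$ with $t\in D_j$, and is $d$ otherwise.
- Suppose no two players name the same case. The next state is $z_k$, where $k$ is congruent modulo 3 to the sum of the numbers played.

The table has polynomial size. Call a direction *unanimous* if all three players name the same case.

**Lemma 3 (Selectors).** *The unanimous direction for $(d;D_1,D_2,D_3)$ leads to $d$ and has $\mathrm{Dev}_j=\{d\}\cup D_j$ for $j=1,2,3$. At every non-unanimous direction, $z_j\in\mathrm{Dev}_j$ for at least two of these players.*

*Proof.* The first statement follows from the first rule. For the second, take the two players who name the same case if there are two, and any two players otherwise. If either switches to a pair, the second rule applies, and that player's number determines $k$. ∎

**Theorem 2 (Complexity).** *SOLVABILITY is PSPACE-complete. For each fixed number $n\ge3$ of players it is coNP-complete.*

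*Proof. Upper bounds.* An alternating machine can play $(n+1)|\mathrm{St}|$ rounds of the solvability game in polynomial time, so the problem is in PSPACE.

For fixed $n$, a positional winning strategy for Spoiler is a list of at most $2^n|\mathrm{St}|$ patterns. We verify it by checking that they are legal and that Keeper cannot reach a cycle. So unsolvability is in NP.

*Three players.* Given a CNF formula, add a sink $o_v$ for each variable $v$. Let $s_0$ be the selector with the following cases:

- $(o_v;\{z_1\},\{z_2\},\emptyset)$ for each variable $v$;
- $(z_3;D_1,D_2,\emptyset)$ for each clause, where $D_1$ and $D_2$ contain the sinks of its positive and negative variables, respectively.

All successors are sinks, so Spoiler wins exactly when some pattern has no stable direction.

Let $P$ be such a pattern. By the variable cases, no $P(o_v)$ contains both 1 and 2. By the clause cases, each clause has a positive variable $v$ with $1\in P(o_v)$, or a negative variable $v$ with $2\in P(o_v)$. Setting $v$ true exactly when $1\in P(o_v)$ satisfies the formula.

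Conversely, take a satisfying assignment. Put $P(z_j)=\{j\}$. Put $P(o_v)=\{1\}$ for true $v$ and $P(o_v)=\{2\}$ for false $v$. By Lemma 3, every $P[\vec a]$ has at least two members, so no direction is stable. Adding players with a single action extends the bound to larger $n$.

*Unboundedly many players.* A *test* is a selector with the two cases $(z_3;\{z_1\},\emptyset,\emptyset)$ and $(z_3;\emptyset,\{z_2\},\emptyset)$. At a test $s$, for $3\notin C$, we have
$$\mathrm{Sp}(s,C)\iff 1\notin C\text{ and }2\notin C. \tag{T}$$
From right to left, use the pattern $P(z_j)=C\cup\{j\}$.

From left to right, Spoiler's pattern must have no stable direction. In the first unanimous direction only player 1 can change the outcome, so $1\notin P(z_3)$. Likewise $2\notin P(z_3)$. Then $P[\vec a]$ omits 2 at the first unanimous direction and omits 1 at the second. Legality gives $1,2\notin C$.

Now take a closed quantified Boolean formula in negation normal form, with each variable quantified once. The players are $\mathsf{or}$, $\mathsf{and}$, $\mathsf{aux}$, and one player for each literal. Each occurrence of a subformula $\psi$ gets a state $s_\psi$, and the state of the whole formula is initial. At an owned state, only the owner has more than one action.

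- For a literal $\ell$, the state is a test with $\ell,\mathsf{and},\mathsf{aux}$ in the roles $1,2,3$.
- For a disjunction or conjunction, the state is owned by $\mathsf{or}$ or $\mathsf{and}$, respectively, and leads to the states of the two subformulae.
- For $\exists x\,\chi$ or $\forall x\,\chi$, the state is owned by $\mathsf{or}$ or $\mathsf{and}$, respectively, and leads to states $r_x$ and $r_{\neg x}$. The state $r_\ell$ is owned by $\ell$ and leads to $s_\chi$ or to a sink.

By Lemma 2, $\mathrm{Sp}(r_\ell,C)$ is equivalent to $\mathrm{Sp}(s_\chi,C\cup\{\ell\})$. We read this step as making $\ell$ false.

Let $\nu$ assign the variables quantified above $\psi$. Suppose that $\mathsf{aux}\notin C$ and that the literals in $C$ are exactly those made false by $\nu$. We claim that
$$\mathrm{Sp}(s_\psi,C)\iff \mathsf{and}\notin C\text{ and }\nu\models\psi .$$
For literals this is (T). For the induction step, apply Lemma 2. Adding $\mathsf{or}$ to $C$ makes no difference, so a state owned by $\mathsf{or}$ takes the disjunction over its successors. Adding $\mathsf{and}$ makes Spoiler lose, so a state owned by $\mathsf{and}$ takes the conjunction.

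Hence the structure is unsolvable exactly when the formula is true. ∎

## 5. From Borel to Parity

We now turn to arenas with vocabularies. The proof of Theorem 1 chose goals independently after different histories, which is impossible when those histories have the same trace. We use the following theorem instead. Here $u|_j$ is the letterwise restriction of $u$ to $\mathrm{AP}_j$.

**Hierarchical synthesis** ([19, 13]; see [4, Theorem 2]). *Let $\mathrm{AP}_1\supseteq\dots\supseteq \mathrm{AP}_n$, let $O_1,\dots,O_n$ be finite sets, and let $\mathcal L$ be an $\omega$-regular language over $\Sigma_1\times O_1\times\dots\times O_n$. It is decidable whether there are functions $f_j:\Sigma_j^*\to O_j$ such that*
$$\big(x_k,f_1(x_{<k}|_1),\dots,f_n(x_{<k}|_n)\big)_{k\ge0}\in \mathcal L\quad\text{for all }x\in\Sigma_1^\omega .$$
*If there are, they can be chosen finite-state.*

**Theorem 3 (Nested vocabularies).** *For arenas with nested vocabularies, Borel-solvability and regular-solvability coincide and are decidable. With one common vocabulary and a fixed number of players, they are in EXPTIME.*

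*Proof.* Assume $\mathrm{AP}_1\supseteq\dots\supseteq \mathrm{AP}_n$, and write $\Sigma$ and $\lambda$ for $\Sigma_1$ and $\lambda_1$. For $B\subseteq\Sigma_j^*$, let $\gamma(B)$ be the set of infinite words with finitely many prefixes in $B$.

A *certificate* gives, for each $j$, a set $B_j\subseteq\Sigma_j^*$ and, for each $u\in\Sigma^*$, a set $E_j(u)$ of pairs $(s,t)$ with $t\in\mathrm{Succ}(s)$. Let $W_j(u)$ be the set of first components of $E_j(u)$. We require three conditions.

- **(C1)** If $s\in W_j(u)$ and $\vec a$ is a direction at $s$, then $(s,t)\in E_j(u)$ for some $t\in\mathrm{Dev}_j(s,\vec a)$. Also, $(s,t)\in E_j(u)$ implies $t\in W_j(u\lambda(s))$.
- **(C2)** If $(t_k,t_{k+1})\in E_j(u\lambda(t_0\cdots t_{k-1}))$ for all $k\ge0$, then $(u\lambda(t_0t_1\cdots))|_j\in\gamma(B_j)$.
- **(C3)** For every run $\vec a_0\vec a_1\cdots$, with path $\pi$, there are $j$ and $k$ such that $\lambda_j(\pi)\notin\gamma(B_j)$ and $\mathrm{Dev}_j(\pi_k,\vec a_k)$ meets $W_j(\lambda(\pi_0\cdots\pi_k))$.

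*A certificate yields goals without an equilibrium.* Take the goals $\gamma(B_j)$. If $gt$ is a history with $t\in W_j(\lambda(g))$, its extensions along $E_j$ form a $j$-tree by (C1). Player $j$ wins all its branches by (C2), and so is free at $gt$. By (C3), every run tempts a loser.

*Borel goals without an equilibrium yield a certificate.* For every history $h$ at which $j$ is free, choose a witnessing tree $T_{j,h}$. Replace $\gamma_j$ by its subset $\bigcup_h\lambda_j[T_{j,h}]$. The players are free at the same histories as before, and losers remain losers. So there is still no equilibrium.

The new goal is the union of an increasing sequence $F_0\subseteq F_1\subseteq\cdots$ of closed sets. Put
$$r(u)=\min\big(\{|u|\}\cup\{m: u\text{ is a prefix of a word in }F_m\}\big).$$
Along an infinite word, $r$ is non-decreasing, and it is bounded exactly when the word lies in some $F_m$. Hence the new goal is $\gamma(B_j)$ for $B_j=\{uc: c\in\Sigma_j,\ r(uc)>r(u)\}$.

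Consider the turn-based game on positions $(u,s)\in\Sigma^*\times\mathrm{St}$. The others choose $\vec a_{-j}$, player $j$ chooses $a_j$, and play moves to $(u\lambda(s),\mathsf{tr}(s,\vec a))$. Player $j$ wins if $u|_j\in B_j$ holds only finitely often. This is a parity game with finitely many priorities, so $j$ has a single positional strategy that wins from all its winning positions [23].

Let $E_j(u)$ consist of the pairs $(s,t)$ such that $(u,s)$ is winning and this strategy can move from it to the state $t$. Then (C1) and (C2) hold. If $j$ is free at $gt$, the position $(\lambda(g),t)$ is winning, so Lemma 1 gives (C3).

*Finding a certificate.* Label each $u\in\Sigma^*$ with the sets $E_j(u)$ and the bits recording whether $u|_j\in B_j$. Every violation of (C1)–(C3) can be seen along a single branch of this labelled tree. A nondeterministic Büchi automaton detects it as follows.

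- For (C1), it inspects two consecutive labels.
- For (C2), it guesses $j$, the prefix $u$ and the states $t_k$, and checks that the bit of $j$ is set infinitely often.
- For (C3), it guesses a run with the given trace and a set $J$ of players. It checks that $\mathrm{Dev}_j$ never meets $W_j$ for $j\in J$, and that the bits of the other players are set finitely often.

The automaton has $2^n\cdot\mathrm{poly}(|\mathcal M|)$ states. Let $\mathcal L$ be the complement of its language. Let $f_j$ output the bit of player $j$, and let $f_1$ also output all the sets $E_j(u)$.

Hierarchical synthesis now decides whether a certificate exists. If one does, there is a finite-state one. Its sets $B_j$ are regular, so the goals $\gamma(B_j)$ are regular goals without an equilibrium.

With a common vocabulary, the $f_j$ merge into a single function. For fixed $n$, determinisation [18] turns $\mathcal L$ into a parity game of exponential size with polynomially many priorities. Such a game can be solved in exponential time. ∎

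## 6. Two-Player Games

With two players, all four classes of goals give the same notion, whatever the vocabularies. We use the following consequence of Lemma 1(1): *if there is no equilibrium, one of the two players is free at $s_0$.* Indeed, if neither is free, each has a strategy that makes the other lose, and these two strategies form an equilibrium.

**Theorem 4 (Bounded goals suffice).** *A two-player arena that is solvable for bounded goals is Borel-solvable.*

*Proof.* Take Borel goals without an equilibrium. Say player 1 is free at $s_0$, with tree $T$, and put $A=\lambda_1[T]$. The set $K$ of runs whose 1-trace lies in $A$ is compact. Every run in $K$ is won by player 1, so it is lost by player 2 and tempts player 2.

A temptation is witnessed by a finite prefix of the run. By compactness, there is a finite set $G$ of histories at which player 2 is free, such that every run in $K$ offers player 2 a one-step deviation to a member of $G$. Let $U$ be the open set of all runs that offer such a deviation. Let $B\subseteq\gamma_2$ be the union of the 2-traces of witnessing trees at the members of $G$. Both $A$ and $B$ are compact.

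Let $A_d$ be the set of words that agree on positions $0,\dots,d$ with a word of $A$, and define $B_d$ likewise. Let $Z_d$ be the set of runs that have their 1-trace in $A_d$ and that either lie outside $U$ or have their 2-trace in $B_d$. These sets are closed and decreasing, and their intersection is empty. So some $Z_d$ is empty.

For the bounded goals $A_d,B_d$, player 1 is still free at $s_0$ and player 2 is still free on $G$. A run lost by player 1 tempts player 1. A run won by player 1 lies in $U$ and is lost by player 2. So there is no equilibrium. ∎

**Lemma 4.** *A two-player arena with a common vocabulary is unsolvable if and only if some 1-tree and some 2-tree at $s_0$ have disjoint sets of traces.*

*Proof.* Given such trees, take their sets of traces as goals. Every run tempts both players, and no run is won by both.

Conversely, take goals without an equilibrium, with player 1, say, free at $s_0$. Player 1 has no strategy that enforces $\gamma_1$, since together with a best response it would form an equilibrium. By Lemma 1(1), player 2 is free at $s_0$ for the complement of $\gamma_1$. ∎

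**Theorem 5 (Common vocabulary).** *With a common vocabulary, solvability is EXPTIME-complete for two players and each of the four classes of goals. For regular and Borel goals, it is EXPTIME-complete for every fixed $n\ge2$.*

*Proof.* By Theorems 3 and 4, it remains to prove hardness for two players. Further players can be given a single action.

We reduce from reachability games with imperfect information, which are EXPTIME-complete [21, 7]. An instance has vertices $V$, a target $F\subseteq V$, an initial vertex $v_0\notin F$, actions $\Gamma$, non-empty successor sets $\Delta(v,\alpha)$, and observations $\mathrm{obs}:V\to O$. The question is whether there is an $f:O^+\to\Gamma$ such that every sequence with $v_{k+1}\in\Delta(v_k,f(\mathrm{obs}(v_0\cdots v_k)))$ visits $F$.

The arena has sinks $c_\alpha$, for $\alpha\in\Gamma$, with distinct fresh labels. Its other states are as follows.

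- At $s_0$ both players choose a bit. Equal bits lead to $L$ and unequal bits to $R$. These two states have the same label.
- The state $R$ leads only to $[\mathrm{obs}(v_0)]$. The state $L$ is owned by player 1 and leads to $v_0$ or to $[\mathrm{obs}(v_0)]$.
- A vertex $v\notin F$ is labelled $\mathrm{obs}(v)$, and player 1 moves from it to some $(v,\alpha)$. That state is labelled $\bullet$, and player 2 moves from it into $\Delta(v,\alpha)$ or to any $c_\beta$ with $\beta\ne\alpha$. The vertices of $F$ are sinks with a fresh label.
- For $o\in O$, the state $[o]$ is labelled $o$, and player 2 moves from it to some $[\alpha]$. That state is labelled $\bullet$, and player 1 moves from it to any $[o']$ or to $c_\alpha$.

Suppose $f$ wins. Take the 1-tree that enters $L$ and $v_0$ and then follows $f$, and the 2-tree that enters $R$ and follows $f$. A branch of the first ends in $F$, or in a $c_\beta$ where $\beta$ is not the action prescribed by $f$. A branch of the second reaches no sink, or ends in the $c_\alpha$ of the prescribed action. So their traces are disjoint.

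Conversely, let $T_1,T_2$ have disjoint traces. All states other than $s_0$ are owned. So if the trees reached the same such state with the same finite trace, they would share an infinite trace. The tree $T_2$ reaches $[\mathrm{obs}(v_0)]$ in two steps, whether through $L$ or through $R$. Hence $T_1$ contains $s_0Lv_0$.

Below $[\mathrm{obs}(v_0)]$, keep one choice of player 2 at each history of $T_2$. This defines a function $f$. Suppose a sequence $v_0v_1\cdots$ consistent with $f$ avoids $F$, and follow it in $T_1$. At each step $T_1$ must choose the action $\beta$ prescribed by $f$, since otherwise both trees reach $c_\beta$ with the same trace. So both trees contain the trace of the whole sequence, a contradiction.

By Lemma 4, the arena is unsolvable exactly when a winning $f$ exists. ∎

**Theorem 6 (Incomparable vocabularies).** *For two players with $\mathrm{AP}_1=\{p\}$ and $\mathrm{AP}_2=\{q\}$, solvability is undecidable for each of the four classes of goals.*

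*Proof.* By Theorem 4 it suffices to treat Borel goals. We use a standard undecidable tiling problem. We are given a finite set $D$ of tiles, relations $H,V\subseteq D^2$ of permitted east and north neighbours, a start tile $d_0$, and a blank $\square\neq d_0$ whose only permitted east or north neighbour is $\square$. The question is whether $\mathbb N^2$ has a tiling with $d_0$ at the origin and finitely many non-blank cells. Such tiles can draw the space–time diagram of a Turing machine, which only a halting state can close.

*Interrogations.* An *interrogation* is a sequence $m_1d_1m_2d_2\cdots$ of moves $m_k\in\{\mathsf E,\mathsf N\}$ and tiles $d_k$, in which every tile after a blank is blank. The moves describe a walk from the origin. An *answering strategy* chooses $d_k$ as a function of $m_1\cdots m_k$, subject to the rule on blanks.

A referee reads two interrogations $x=(m_kd_k)_k$ and $y=(m'_kd'_k)_k$ in step. At step $k$ it applies the first rule that fits, if any, and verdicts are final.

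1. Acquit if the numbers of $\mathsf E$-moves in the two walks differ by two.
2. Convict if $(d_{k-1},d_k)$ violates the relation for $m_k$, or if the walks are at the same cell and $d_k\ne d'_k$.
3. Acquit if $d_k=d'_k=\square$.

The pair is a *conflict* if it is never acquitted. The conflicts form a closed $\omega$-regular set.

We claim that a tiling exists exactly when there are answering strategies $f,g$ such that no interrogation of $f$ conflicts with an interrogation of $g$. Given a tiling, let both strategies report it. The referee never convicts, and eventually acquits.

Conversely, take such $f,g$, and two walks that are equal or differ by exchanging an adjacent $\mathsf E$ and $\mathsf N$. Rule 1 never applies, so the pair is acquitted by rule 3. Hence the answers agree whenever the walks are at the same cell, and the answers of $f$ respect $H$ and $V$. It follows that $f=g$, that $f$ depends only on the current cell, and that it defines a tiling. Every walk reaches a blank, so by König's lemma only finitely many cells are non-blank.

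*The arena.* Encode interrogations in binary, using the prefix $001$ followed by blocks of fixed length. A trace is a pair of binary words, giving the values of $p$ and $q$. At $s_0$, each player chooses an element of $\mathbb Z_3$, and the sum selects one of three states $L,R,X$. These four states have empty labels.

- From $L$, the trace is $(x,0^\omega)$, where $x$ is an interrogation in which player 2 chooses the moves and player 1 the tiles.
- From $R$, the trace is $(0^\omega,y)$, with the roles exchanged.
- At $X$, either player can send the play to a sink, giving $(0^\omega,0^\omega)$. If neither does, player 1 chooses a path in a finite graph whose traces are exactly the conflicts.

Given $f,g$ as above, let $\gamma_1$ and $\gamma_2$ be their sets of interrogations. Both players are free at $s_0$, through $L$ and $R$ respectively, and no run is won by both. So there is no equilibrium.

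Conversely, take goals without an equilibrium. No run is won by both players. Also, each player wins some run: otherwise that player is never tempted, and a best run for the other tempts no loser.

If $x$ is the 1-trace of a run, then $(x,0^\omega)$ is also the trace of a run. Hence $0^\omega\notin\gamma_2$, and likewise $0^\omega\notin\gamma_1$. So neither player is free at $X$, player 2 is free nowhere from $L$ on, and player 1 is free nowhere from $R$ on.

Some player is free at $s_0$, say player 1, who is then free at $L$. A run through $L$ won by player 1 must tempt player 2, which is possible only if player 2 is free at $R$. The two witnessing trees contain answering strategies $f$ and $g$. A conflict between them would give a run won by both players.

Thus the arena is unsolvable exactly when a tiling exists. ∎

**Corollary 2 (Dichotomy).** *Fix $n$ and vocabularies $\mathrm{AP}_1,\dots,\mathrm{AP}_n$. Regular-solvability and Borel-solvability are decidable if and only if the vocabularies are nested. LTL-solvability is undecidable if they are not nested, and decidable if they are nested and $n=2$.*

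*Proof.* If $\mathrm{AP}_i$ and $\mathrm{AP}_j$ are incomparable, apply Theorem 6 with $p\in \mathrm{AP}_i\setminus \mathrm{AP}_j$ and $q\in \mathrm{AP}_j\setminus \mathrm{AP}_i$. Keep all other propositions false, and give all other players a single action. The positive statements follow from Theorems 3 and 4. ∎

## 7. LTL versus Parity

Theorem 4 fails for three players, even with a common vocabulary. An arena can force every goal profile without an equilibrium to carry out a computation that LTL cannot express.

Let $\mathcal A=(D,Q,q_0,\Delta)$ be a nondeterministic automaton over an alphabet $D$, with no acceptance condition and with every $\Delta(q,a)$ non-empty. A *resolver* is a map $\rho:D^*\to Q$ with $\rho(\varepsilon)=q_0$ and $\rho(ua)\in\Delta(\rho(u),a)$. It is *star-free* if every $\rho^{-1}(q)$ is a star-free language. We use the equivalence of LTL-definability, star-freeness and aperiodicity [9].

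**Theorem 7 (Resolvers).** *From $\mathcal A$ one can build, in polynomial time, a three-player arena with a common vocabulary that is not regular-solvable, and that is LTL-solvable if and only if $\mathcal A$ has no star-free resolver.*

*Proof.* The labels are $\triangleright$, $z_1,z_2,z_3$, the letters of $D$, and letters $q,\bar q$ for $q\in Q$. For a word $w$ ending in a letter $c$, write $\langle w\rangle$ for the trace $\triangleright\triangleright w\,c^\omega$. Define two families of sets of words:

- $\mathcal F_1$ consists of the sets $\{q,q'\}$ with $q\neq q'$, and the sets $\{q,\bar q\}$;
- $\mathcal F_2$ consists of the sets $\{\bar q\}\cup\{aq':q'\in\Delta(q,a)\}$, for $q\in Q$ and $a\in D$.

For $j=1,2$, the component $I_j$ has states $(c,F)$, labelled $c$, where $c\in D\cup\{\triangleright\}$ and $F\in\mathcal F_j\cup\{*\}$. From $(c,*)$, player $j$ moves to any $(a,F)$ with $a\in D$. At $(c,F)$ with $F\ne *$, player $3-j$ chooses $w\in F$. The play then spells $w$ and repeats its last letter forever.

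The initial state is a selector labelled $\triangleright$, with each sink $z_j$ labelled $z_j$. It has the following cases.

- For each state $(\triangleright,F)$ of $I_j$, there is a case with that default, with $D_j=\{z_j\}$ and the other two sets empty.
- The *seed* case is $(z_3;\{r\},\emptyset,\emptyset)$, where the only trace through the state $r$ is $\langle q_0\rangle$.

*From goals to a resolver.* Take goals without an equilibrium. Unanimity on the seed case is not an equilibrium, so $\langle q_0\rangle\in\gamma_1$. Next, for $u\in D^*$, $F\in\mathcal F_j$ and $w\in F$, we have
$$\langle uw\rangle\in\gamma_j\ \Longrightarrow\ \langle uw\rangle\notin\gamma_{3-j}\ \text{ and }\ \langle uw'\rangle\in\gamma_{3-j}\text{ for some }w'\in F. \tag{R}$$
To see this, let all players name the appropriate case, let $j$ spell $u$ and arrive with $F$, and let $3-j$ choose $w$. Let these strategies depend only on the states visited. Player $j$ wins, player 3 cannot alter the path, and player $3-j$ can alter only $w$. As this profile is not an equilibrium, (R) follows.

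Put $Q(u)=\{q:\langle uq\rangle\in\gamma_1\}$. By (R) for the sets $\{q,q'\}$, this has at most one member. If $q\in Q(u)$, then (R) for $\{q,\bar q\}$ gives $\langle u\bar q\rangle\in\gamma_2$. Then (R) for $\mathcal F_2$ shows that $Q(ua)$ meets $\Delta(q,a)$ for every $a$.

So $Q(u)=\{\rho(u)\}$ for a resolver $\rho$. If $\gamma_1$ is an LTL goal, each language $\{u:\langle uq\rangle\in\gamma_1\}$ is regular and aperiodic. Hence $\rho$ is star-free.

*From a resolver to goals.* Given $\rho$, let each player $j$ win $\triangleright z_j^\omega$. Let player 1 also win $\langle uq\rangle$ when $\rho(u)=q$, and $\langle u\bar q\rangle$ when $\rho(u)\ne q$. Let player 2 win all remaining traces of these two forms.

The goals are pairwise disjoint. Moreover, for every $u$, each $F\in\mathcal F_j$ has a member $w'$ with $\langle uw'\rangle\in\gamma_{3-j}$. We check that every run tempts a loser.

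- A run that does not start unanimously tempts two players by Lemma 3, and one of them loses.
- A run that starts unanimously with the seed case tempts player 1, who loses.
- A run that enters $I_j$ unanimously tempts $j$. If $j$ wins it, the run passes through a choice of some $w\in F$. There it tempts player $3-j$, who loses.

These goals are finite unions of sets $Kc^\omega$, with $K$ a language of finite words. They are regular if $\rho$ is finite-state, and LTL-definable if $\rho$ is star-free. A finite-state resolver always exists: fix one member of each $\Delta(q,a)$. ∎

**Corollary 3 (Separation).** *There is a three-player arena with a common vocabulary that is LTL-solvable but not regular-solvable. There is another that is solvable for bounded goals but not for LTL goals.*

*Proof.* For the first, let $\mathcal A$ be a deterministic cycle of length two over one letter. Its only resolver counts modulo two, so it is not star-free.

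For the second, let $\mathcal A$ be the deterministic two-state automaton over two letters that records the last letter read. Its resolver is star-free, so the arena is not LTL-solvable. If $\gamma_1$ is bounded, however, then $Q(u)$ is $\emptyset$ or $Q$ for all long $u$. It cannot be a singleton, so there is an equilibrium. ∎

## 8. Concluding Remarks and Related Work

When goals may refer to states, the existence of an equilibrium for all LTL goals can be decided in polynomial space, and any failure shows within polynomially many steps. Restricting the goals to vocabularies makes the question harder, and two incomparable vocabularies make it undecidable. To our knowledge these decision problems have not been studied before.

**Solvable game forms.** The term comes from the theory of game forms, where one usually quantifies over all preferences rather than over win/lose goals. Gurvich [12] proved that a finite two-player form is Nash-solvable exactly when all its zero-sum win/lose games are determined. Le Roux [14] extended this transfer to infinite forms, and Lemma 4 is a simple instance of the same principle. For more players, Abdou and Keiding [2] characterise solvable finite forms by effectivity structures, and Boros, Čepek and Gurvich [6] give a sufficient condition for three players.

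The closest work on graphs is by Bordais, Bouyer and Le Roux [5]. They show that a two-player arena is determined for all Borel objectives if every local interaction is a determined game form. That condition is sufficient, but our gate example shows that it is not necessary. For win/lose goals over states, Theorem 1 gives an exact condition for any number of players.

**Techniques.** Lemma 1 follows [1]. Holding a player to one winning strategy from the moment it has one is familiar from turn-based games [8]. Selectors come from Maskin's mechanism [16] with Saijo's modulo game [22]. The reduction in Theorem 5 is in effect a test of alternating trace containment [3].

The boundary in Corollary 2 is the one known from distributed synthesis [17, 19, 10], and the use of two separately questioned parties in Theorem 6 comes from that literature. In our games all strategies have perfect information, and it is the goals that see incomparable parts of a run.

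**Future Work.** We leave open the decidability of LTL-solvability for three or more players with nested vocabularies. By Theorem 7, even the case of a common vocabulary is at least as hard as deciding whether a safety game has a star-free winning strategy. This is a definability question of the kind studied by Rabinovich and Thomas [20], and we know of no published solution.
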